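# Exponentially Small Convergence Exponents of Exact Subgraph Isomorphism Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exact subgraph Isomorphism Network (EIN) feeds $s$ selected subgraph indicators to $K$ sigmoid units. Its bounded training runs are known to converge at a rate $O(t^q)$ for an unspecified $q<0$. We study how close to zero $q$ can be, for binary classification with an affine output layer and no weight decay. For $K\ge3$ and $s>2K$, we construct a dataset of $O(Ks)$ graphs on which an open set of starting points converges to global minimizers at the exact rate $t^{-1/(M-2)}$, where $M=2^{(K-2)(s-2K)+1}$. The limits fit the label frequencies exactly. For every limit of this kind on $n$ graphs, we prove that one can take $1/|q|\le(18nKs)^{K(s+2)+1}$. For such limits, $s\ge4K$, and datasets of polynomial size, this determines the worst case of $\log(1/|q|)$ up to a logarithmic factor. A weaker singly exponential bound holds at all limits. For $K=2$, an exponentially small $|q|$ also occurs from EIN's own initialization, with trial steps of order $1/n$ and a mild restriction on the Armijo constant.

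## 1 Introduction

In predictive graph mining, the trained parameters are part of the answer, because they tell the user which subgraphs matter. EIN (Kojima et al., 2025) learns them by alternating iterative hard thresholding with gradient descent. Theorem 2.3 of that paper states that every bounded run satisfies

$$\|z^t-z^\infty\|=O(t^q)\quad\text{for some }q<0. \tag{1}$$

The number $q$ comes from a Łojasiewicz inequality and is not estimated.

One might hope that $1/|q|$ is a constant, or at least polynomial in the model size. EIN has binary inputs, and its experiments use a single hidden layer. Even for deep matrix factorization, the sharp Łojasiewicz exponent gives a value of $1/|q|$ that is only linear in the depth (Elhishi et al., 2026).

We show that no such improvement of (1) is possible. A few graphs with overlapping subgraphs can force one weight to behave like the square of another. These constraints can be chained, with one squaring for almost every weight of the network. The loss then has a valley whose order of flatness is exponential in the number of weights, and the algorithm has to move along it.

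All results concern the model of §2.1, trained at a fixed $s$ without early stopping or weight decay. They are as follows.

- For $K\ge3$ and $s>2K$, we obtain $1/|q|=2^{(K-2)(s-2K)+1}-2$ on an open set of starting points. The dataset has $O(Ks)$ graphs and works for every setting of the line search.
- For $K=2$, we obtain $1/|q|=2^{s-2}-2$ from zero subgraph weights, with inverse-polynomial probability when the other parameters are Gaussian. Here the trial step is of order $1/n$ and one Armijo constant is at most $2/5$.
- We prove singly exponential upper bounds on $1/|q|$ for all bounded runs. At limits that fit the label frequencies, the bound nearly matches our construction.
- For small trial steps and suitable starting points, we show that EIN selects a perfectly predictive subgraph eventually, but only after doubly exponentially many iterations.

## 2 Main Results: The Convergence Exponent of EIN

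First, §2.1 and §2.2 describe the model and its optimization. Next, §2.3 bounds $1/|q|$ from below and above. Finally, §2.4 considers subgraph selection.

### 2.1 Model Definition

The data are $(G_i,y_i)$ for $i\in[n]$, with $y_i\in\{0,1\}$. Let $\psi_H(G)$ indicate whether $G$ contains the connected candidate subgraph $H$. With the sigmoid $\sigma$, the logit and the loss are

$$f(G)=c+\sum_{k}a_k\,\sigma\Big(b_k+\sum_H\beta_{H,k}\psi_H(G)\Big),\qquad \ell(z)=\sum_{i=1}^n\big[\log(1+e^{f(G_i)})-y_if(G_i)\big].$$

Here $k$ ranges over $K$ units, $\theta=(a,c)$, and $z=(B,b,\theta)$. The matrix $B$ has columns $\beta_H\in\mathbb R^K$, of which at most $s$ may be nonzero.

We call $z$ **calibrated** if, for each feature vector in the data, $\sigma(f)$ equals the fraction of positive labels among the graphs with that vector. A calibrated point is a global minimizer.

In our constructions, a graph is specified by a set $x$ of vertex labels. It has one isolated vertex for each label in $x$, so the candidate subgraphs are the labels themselves. We write $f_x$ for its logit. One can equally use stars with labeled leaves and take the one-edge patterns as candidates.

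### 2.2 Optimization

An iteration first takes a gradient step in $B$ and keeps the $s$ columns of largest norm. It then takes between one and $\tau$ gradient steps in $b$, and likewise in $\theta$.

Each step tries the lengths $\gamma_0,\rho\gamma_0,\rho^2\gamma_0,\dots$, where $\rho\in(0,1)$. A length $\gamma'$ is accepted if the loss falls by at least $\kappa\gamma'\|h\|^2/2$. Here $h$ is the block gradient, restricted for $B$ to the old and new supports. The constant $\kappa\in(0,1)$ may depend on the block. For $B$, it is $\kappa_B=c_B(1-\rho)$ in the notation of Kojima et al. EIN's pruning does not change these iterates.

We fix $\rho$, $\tau$, the constants $\kappa$, and an upper bound $\bar\gamma$ on $\gamma_0$. The symbol $\mathrm{poly}$ denotes a quantity at most $(Ks)^{O(1)}$, where the implied constant depends only on these fixed values. It may change between occurrences.

### 2.3 Convergence Analysis

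#### 2.3.1 Lower Bounds

**Theorem 2.1.** *Let $K\ge3$, $s>2K$, and $M=2^{(K-2)(s-2K)+1}$. There is a dataset of $n\le33(Ks+K+1)$ graphs, each with at most six vertices, with the following property. There are a calibrated point $z^*$, a unit vector $v$, and $C\le\mathrm{poly}$ such that every run with*

$$|\langle v,z^0-z^*\rangle|>C\|z^0-z^*\|^2 \tag{2}$$

*converges to a calibrated point $z^\infty$, and*

$$\|z^t-z^\infty\|=\Theta\big(t^{-1/(M-2)}\big).$$

Constants in asymptotic statements about $t$ may depend on the dataset and the run. Condition (2) describes two open balls tangent at $z^*$. Hence the fraction of slow starting points in a ball centered at $z^*$ tends to one as that ball shrinks. For $K=10$ and $s=100$, the largest setting in the EIN experiments, the theorem gives $q=-1/(2^{641}-2)$.

The proof is in Appendix B, and its idea is as follows. Suppose that two graphs give a unit the inputs $-\omega+u$ and $\omega+u$. Since $\sigma'$ is even, the difference of the two outputs varies quadratically in $u$. If they give another unit the inputs $-\omega+u'$ and $u'$, that difference varies linearly in $u'$. If all other units receive equal inputs, fitting both graphs forces $|u'|\asymp|u|^2$. The other units must cancel exactly, since even a high-order error would destroy a long chain. We add graphs that enforce this cancellation while all parameters remain trainable.

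EIN initializes $B$ at zero and the other parameters at random. This does not avoid the phenomenon.

**Theorem 2.2.** *Let $K=2$, $s\ge4$, and $\kappa_B\le2/5$, and fix $\Gamma>0$. There are a dataset of $n\le s^{O(1)}$ graphs and a ball $\mathcal B\subset\mathbb R^5$ of radius at least $s^{-O(1)}$, whose center depends only on $\Gamma$, with the following property. If $\gamma_0=\Gamma/n$, $B^0=0$, and $(b^0,\theta^0)\in\mathcal B$, then the run converges to a calibrated point, and*

$$\|z^t-z^\infty\|=\Theta\big(t^{-1/(2^{s-2}-2)}\big).$$

The implied exponents may depend on $\Gamma$. The choice of $\gamma_0$ amounts to a constant trial step for the mean loss. Any fixed nondegenerate Gaussian distribution gives $\mathcal B$ probability at least $s^{-O(1)}$. See Appendix C for the proof.

#### 2.3.2 Upper Bounds

**Theorem 2.3.** *On every dataset of $n$ graphs, every bounded run satisfies $\|z^t-z^\infty\|=O(t^{-1/R})$ with*

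$$R\le2^{O(n^2)}(nKs)^{O(Ks)},$$

*where the implied constants are absolute. If $z^\infty$ is calibrated, one can take*

$$R=(18nKs)^{K(s+2)+1}.$$

The proof is in Appendix D. Since $(K-2)(s-2K)\ge Ks/6$ for $K\ge3$ and $s\ge4K$, we obtain the following.

**Corollary 2.1.** *Let $K\ge3$, $s\ge4K$, and $33(Ks+K+1)\le n\le(Ks)^{O(1)}$. The best exponent in (1) that is valid for all runs with calibrated limits on at most $n$ graphs satisfies*

$$2^{Ks/6}\le1/|q|\le2^{O(Ks\log(Ks))}.$$

### 2.4 Consequence for Subgraph Selection

The loss is nearly constant along the valley. However, a slowly vanishing weight occupies one of the $s$ available columns, and this can delay a useful selection.

**Theorem 2.4.** *In the dataset of Theorem 2.1, add a vertex with a new label $\star$ to every positive graph, and keep the sparsity level $s$. There are a threshold $\gamma_1\ge1/\mathrm{poly}$ and a ball of radius $1/\mathrm{poly}$ in the subspace $\beta_\star=0$ with the following property. For every $\gamma_0\le\gamma_1$ and every starting point in this ball, there is a finite $t_1>2^M$ such that $\beta_\star^t=0$ for $t\le t_1$ and $\beta_\star^t\ne0$ for all $t>t_1$.*

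For $s\ge4K$, the delay is $2^{2^{\Omega(n)}}$, although $\star$ alone classifies the data perfectly. Unlike Theorem 2.2, this result does not start from $B=0$. The proof is in Appendix E.

## 3 Related Work

Attouch and Bolte (2009) showed how a Łojasiewicz exponent $1-1/R$ yields the rate $t^{-1/(R-2)}$, and the proof of (1) follows their argument. Josz and Ouyang (2026) computed exponents for matrix factorization and linear networks, including the worst case $R=4$ for two factors. Elhishi et al. (2026) obtained the sharp value $R=2L$ for $L$ factors. For nonlinear networks, redundant units are known to cause plateaus (Fukumizu and Amari, 2000) and a polynomial rate with a constant exponent (Xu and Du, 2023). We know of no earlier exponential lower bound on $R$ for a network with one hidden layer.

For general polynomials, exponential values of $R$ are classical. The standard examples are chains such as $\sum_{i<d}(x_{i+1}-x_i^2)^2+x_d^2$; see Kollár (1999). We borrow this idea. Our contribution is to realize it in a shallow sigmoid network by choosing only binary inputs and labels, and to prove that the training algorithm attains the resulting rate. The separation into fast and slow trajectories is also familiar for continuous flows (e.g., Adams and Simon, 1988). We need a quantitative version for alternating steps with backtracking.

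Our upper bounds use the polynomial estimate of D'Acunto and Kurdyka (2005) and Khovanskii's (1991) bound on connected components. Reading an exponent from a polar curve is a classical method (Teissier, 1977), and Gabrielov (1995) proved related Łojasiewicz estimates for Pfaffian functions. The reduction to fixed supports follows the rule of Li and Pong (2018) for a minimum of finitely many functions.

Exponential delays of gradient descent near saddle points were constructed by Du et al. (2017). Hard thresholding can also stop permanently at a poor support (Axiotis and Sviridenko, 2022). In Theorem 2.4, the support does improve, but only after a doubly exponential delay.

## 4 Conclusions

The exponent in EIN's convergence theorem can be exponentially small in the number of weights, even at a global minimizer of a dataset of linear size. For calibrated limits in the range of Corollary 2.1, a logarithmic gap remains in $\log(1/|q|)$. For arbitrary limits, our upper bound has an additional $O(n^2)$ term. The examples use exact label frequencies, and we make no claim about typical data or about training with weight decay.

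## A Auxiliary Lemmas

In this appendix there are exactly $s$ candidates, so thresholding has no effect. Let $z^*$ be calibrated, with $\|z^*\|\le\mathrm{poly}$. Assume that there are at most $\mathrm{poly}$ distinct graphs, that their logits at $z^*$ are bounded by an absolute constant, and that their weights in the loss lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. Put

$$F=\ell-\ell(z^*),\qquad r_x=f_x-f_x(z^*).$$

We call a real map **controlled** at a point if it extends holomorphically to a complex ball of radius $1/\mathrm{poly}$ around the point and is bounded there by $\mathrm{poly}$. The residuals $r_x$ are controlled at $z^*$. By Cauchy's estimates, this property survives a bounded number of products, compositions, and differentiations. By the quantitative inverse function theorem, a controlled map has a controlled local inverse if its inverse Jacobian at the center has norm at most $\mathrm{poly}$. Below, "near" means within a sufficiently small distance $1/\mathrm{poly}$.

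**Definition A.1.** A *chain of order $m\ge2$* consists of a training graph $x^\circ$, a scalar $p$ and a vector $w$ that are controlled linear functions of $z-z^*$, and a unit vector $v$ supported on $B$, such that:

1. The Jacobian of $z\mapsto((r_x)_{x\ne x^\circ},p,w)$ at $z^*$ has an inverse of norm at most $\mathrm{poly}$.
2. For complex $z$ near $z^*$ with $r_x=0$ for all $x\ne x^\circ$, we have $(|p|/\mathrm{poly})^m\le|r_{x^\circ}|\le(\mathrm{poly}\,|p|)^m$.
3. We have $\langle v,\nabla r_x(z^*)\rangle=0$ for all $x$. Also, $\langle v,z-z^*\rangle=0$ whenever $z$ is near $z^*$ and all residuals vanish.

Throughout this appendix, we assume that such a chain exists and set $M=2m$.

**Lemma A.1.** *There are controlled coordinates $\xi=(V,P,w)$, vanishing at $z^*$ and having a controlled inverse, in which*

$$F=\|V\|^2+P^M.$$

*Moreover, $|p|/\mathrm{poly}\le|P|\le\mathrm{poly}\,|p|$.*

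*Proof.* The contribution of graph $x$ to $F$ is an analytic function of $r_x$ with a nondegenerate minimum at zero. It therefore equals $g_x^2$, where $g_x/r_x$ and its reciprocal are controlled. Let $g=(g_x)_{x\ne x^\circ}$. By condition 1, $(g,p,w)$ are coordinates with a controlled inverse.

By condition 2, $g_{x^\circ}(0,p,w)/p^m$ extends to a holomorphic function without zeros. After changing the sign of $g_{x^\circ}$ if necessary, this function has an $m$-th root $\varphi$ that is positive on real arguments and satisfies $1/\mathrm{poly}\le|\varphi|\le\mathrm{poly}$. Put $\pi=p\varphi$, and shrink the neighborhood so that $|\pi|\le1$. Then

$$g_{x^\circ}=\pi^m+h^\top g,\qquad h=\int_0^1(\nabla_g g_{x^\circ})(ug,p,w)\,du,$$

and both $\pi^m$ and $h$ are controlled. Define

$$N=\sqrt{1+h^\top h},\qquad Q=I+\frac{hh^\top}{1+N},\qquad V=Qg+\frac{\pi^mh}{N},\qquad P=\pi N^{-1/m}.$$

Since $Q^2=I+hh^\top$ and $Qh=Nh$,

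$$\|V\|^2+P^{2m}=\|g\|^2+(\pi^m+h^\top g)^2=F.$$

The Jacobian of $(g,p,w)\mapsto(V,P,w)$ at zero is $\mathrm{diag}(Q,\varphi N^{-1/m},I)$. Its inverse has norm at most $\mathrm{poly}$. ∎

Along a run, write $d_t=\|V_t\|$ and $\nu_t=M|P_t|^{M-1}$. Put $\gamma=\gamma_0/\bar\gamma\le1$.

**Lemma A.2.** *There is $A$ with $1\le A\le\mathrm{poly}$, independent of $\gamma_0$, such that the coordinate map is $A$-bi-Lipschitz. If $\|\xi_t\|\le1/A$, then $z^{t+1}$ lies in its domain and*

$$F_t-F_{t+1}\ge\frac\gamma A(d_t+\nu_t)^2,\qquad \|\xi_{t+1}-\xi_t\|\le A\gamma(d_t+\nu_t). \tag{3}$$

*Proof.* Let $L$, with $1\le L\le\mathrm{poly}$, bound the Hessian on the real unit ball around $z^*$. An iteration has at most $2\tau+1$ steps, and each multiplies the gradient norm by at most $1+\bar\gamma L$. Thus all trial points remain near $z^*$ if $z^t$ is sufficiently near. Lengths at most $1/L$ pass the test, so accepted lengths lie in $[\min(\gamma_0,\rho/L),\gamma_0]$.

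Let $h_i$ be the block gradients used in the iteration. Then $\sum_i\|h_i\|\le\mathrm{poly}\,\|\nabla\ell(z^t)\|$. Since every block is visited, smoothness also gives $\|\nabla\ell(z^t)\|\le\mathrm{poly}\sum_i\|h_i\|$. The displacement is at most $\gamma_0\sum_i\|h_i\|$, and the decrease is at least $(\gamma_0/\mathrm{poly})\sum_i\|h_i\|^2$. Finally, Lemma A.1 shows that $\|\nabla\ell(z^t)\|$ and $d_t+\nu_t$ agree up to a factor $\mathrm{poly}$. ∎

**Lemma A.3.** *Suppose that $\|\xi_0\|\le\varepsilon_0:=10^{-4}A^{-7}$. Let $T\le\infty$ be the first time at which $d_t^2<P_t^M$.*

*(a) The run stays in $\|\xi\|\le52A^4\|\xi_0\|$ and converges to a zero of $F$ at rate $O(t^{-1/(M-2)})$. Its length in the coordinates $\xi$ up to time $T$ is at most $3A^2\sqrt{F_0}$.*

*(b) If $T<\infty$, then for all $t\ge T$ we have $|P_t|>8A^2d_t$ and*

$$|P_t|^{-(M-2)}\le(2/|P_T|)^{M-2}+7A^5M^24^M(t-T). \tag{4}$$

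*Proof.* (a) If $F_t=0$, the run stops moving. Otherwise, (3) bounds the step length by $A^2(F_t-F_{t+1})/(d_t+\nu_t)$.

If $d_t^2\ge P_t^M$, then $d_t\ge\sqrt{F_t/2}$. By concavity, the step length is then at most $3A^2(\sqrt{F_t}-\sqrt{F_{t+1}})$. In the other case, $\nu_t\ge(M/2)F_t^{1-1/M}$, and the length is at most $2A^2(F_t^{1/M}-F_{t+1}^{1/M})$.

Thus the length up to $T$ is at most $3A^2\sqrt{F_0}\le3A^2\|\xi_0\|$. The length after any time $t$ is at most $6A^2F_t^{1/M}$, which for $t=T$ is at most $12A^2|P_T|$. By induction, these bounds keep the run in

$$\|\xi\|\le52A^4\|\xi_0\|\le1/(64A^3),$$

where (3) applies.

Both cases give $F_t-F_{t+1}\ge\gamma F_t^{2-2/M}/(4A)$. Therefore $F_t^{-(1-2/M)}$ grows at least linearly, and $F_t=O(t^{-M/(M-2)})$. The bound on the remaining length proves the rate.

(b) Since $M$ is even, assume $P_T>0$. We omit the index $t$ and use primes for time $t+1$. Convexity of $P^M$ and (3) give

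$$d'^2\le d^2-\frac\gamma Ad^2+A\gamma\nu(d+\nu).$$

If $d\ge4A^2\nu$, this implies $d'\le(1-\gamma/(4A))d$. Otherwise, (3) gives $d'\le d+5A^3\gamma\nu$. In both cases,

$$d'\le d-\frac{\gamma}{4A}d+6A^3\gamma\nu.$$

Set $U=P-4A^2d$ and $W=P-8A^2d$. Since $P'\ge P-A\gamma(d+\nu)$,

$$U'\ge U-25A^5\gamma\nu,\qquad W'\ge W+A\gamma d-49A^5\gamma\nu.$$

We claim that $W$ stays positive. It is positive at $T$, because $d_T<P_T^2\le P_T/(64A^3)$. Suppose that $W>0$. Then $P>0$, and $M\ge4$ gives $\nu\le4P^3\le P/(1024A^6)$. If $d\ge49A^4\nu$, then $W'\ge W$. Otherwise, $W'\ge P-441A^6\nu>0$. This proves the claim.

Consequently, $P/2\le U\le P$ and $U'\ge U/2$. The mean value theorem now gives

$$U'^{-(M-2)}-U^{-(M-2)}\le M(U/2)^{-(M-1)}\cdot25A^5M(2U)^{M-1}\le7A^5M^24^M.$$

Summing from $T$ proves (4). ∎

**Lemma A.4.** *For some $C\le\mathrm{poly}$, every run satisfying (2) converges to a calibrated point at rate $\Theta(t^{-1/(M-2)})$.*

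*Proof.* Put $\varepsilon=\|z^0-z^*\|$. Condition (2) implies $\varepsilon<1/C$, so Lemma A.3 applies for large enough $C$. The limit has $P=0$, and hence $\|z^t-z^\infty\|\ge|P_t|/A$. By (4), it suffices to exclude $T=\infty$.

If $T=\infty$, then (3) gives $F_{t+1}\le(1-\gamma/(2A))F_t$. Thus $\sum_t\gamma\sqrt{F_t}\le4A\sqrt{F_0}\le\mathrm{poly}\,\varepsilon$. Since $\nabla\ell=2\sum_xg_x\nabla g_x$, condition 3 gives

$$|\langle v,\nabla\ell(z^t)\rangle|\le\mathrm{poly}\,\sqrt{F_t}\,\|z^t-z^*\|\le\mathrm{poly}\,\varepsilon\sqrt{F_t}.$$

Only the $B$ step changes $\langle v,z\rangle$, and the change is at most $\gamma_0$ times the left-hand side. Therefore $|\langle v,z^\infty-z^0\rangle|\le\mathrm{poly}\,\varepsilon^2$. Condition 3 also gives $\langle v,z^\infty-z^*\rangle=0$. This contradicts (2) for large enough $C$. ∎

## B Proof of Theorem 2.1

### B.1 Dataset

Number the units $0,\dots,K-1$, with standard basis vectors $e_k$. Put $J=s-2K$. The labels are two *switches* $\lambda_k,\bar\lambda_k$ for each unit, and the *chain labels* $1,\dots,J$.

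Let $\omega=\log3$ and $\alpha=4\log2$. Define $z^*$ by

$$a_k=\alpha,\quad b_k=-\omega,\quad c=-K\log2,\quad \beta_{\lambda_k}=\beta_{\bar\lambda_k}=\omega e_k,\quad \beta_1=0,\quad \beta_j=\omega e_0\ \ (j\ge2).$$

At $-\omega,0,\omega$, the values of $\sigma$ are $\frac14,\frac12,\frac34$, and those of $\sigma'$ are $\frac3{16},\frac14,\frac3{16}$.

The *switch graphs* are:

- $\varnothing$;
- $\{\lambda_k\}$, $\{\bar\lambda_k\}$, and $\{\lambda_k,\bar\lambda_k\}$, for every $k$;
- $\{\lambda_k,\lambda_l\}$, $\{\bar\lambda_k,\lambda_l\}$, $\{\lambda_k,\bar\lambda_l\}$, and $\{\lambda_k,\bar\lambda_k,\lambda_l\}$, for every $k<l$.

Put $X_1=\{1,\bar\lambda_0\}$, $X_j=\{j\}$ for $2\le j\le J$, and $X_{J+1}=\{\lambda_0\}$. The *route* of $j$ is the sequence of units $1,\dots,K-1$ for odd $j$, and its reverse for even $j$. Thus each route starts where the previous one ends. For every $j\le J$, add the graphs

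- **(I)** $X_j\cup\{\lambda_0\}$;
- **(II)** $X_j\cup\{\lambda_0,\lambda_k,\bar\lambda_k,\lambda_l\}$, whenever $l$ immediately follows $k$ on the route of $j$;
- **(III)** $X_j\cup X_{j+1}\cup\{\lambda_k\}$, where $k$ ends the route of $j$.

There are $Ks+K+1$ distinct graphs. At $z^*$, every unit input on these graphs lies in $\{-\omega,0,\omega\}$. Hence $f_x(z^*)=i_x\log2$, where $i_x=|x\setminus\{1\}|\le5$. Include one negative copy and $2^{i_x}$ positive copies of $x$. Then $z^*$ is calibrated and $n\le33(Ks+K+1)$.

Let $x^\circ$ be graph (III) for $j=J$. Let $p=\beta_{1,1}$ and $w=b-b^*$. Let $v$ equal $(e_1-e_0)/\sqrt2$ in column $1$ and zero elsewhere. By Lemma A.4, it suffices to show that these form a chain of order $m=2^{(K-2)J}$.

### B.2 The Switch Equations

We first show that $b$ and the switch residuals determine $a$, $c$, and the switch columns. Write $\delta$ for a first-order variation at $z^*$.

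For $x\subseteq\{\lambda_k,\bar\lambda_k\}$ and $x'\subseteq\{\lambda_l,\bar\lambda_l\}$,

$$\delta(f_{x\cup x'}-f_x-f_{x'}+f_\varnothing)=\frac\alpha{16}\Big(\mathbb I(|x|=1)\sum_{\lambda\in x'}\delta\beta_{\lambda,k}+\mathbb I(|x'|=1)\sum_{\lambda\in x}\delta\beta_{\lambda,l}\Big).$$

The four graphs for $k<l$ therefore determine

$$\delta\beta_{\lambda_k,l}+\delta\beta_{\lambda_l,k},\quad \delta\beta_{\bar\lambda_k,l}+\delta\beta_{\lambda_l,k},\quad \delta\beta_{\lambda_k,l}+\delta\beta_{\bar\lambda_l,k},\quad \delta\beta_{\lambda_k,l}+\delta\beta_{\bar\lambda_k,l}.$$

These sums determine all four variations.

Next, put $u=\delta\beta_{\lambda_k,k}$ and $\bar u=\delta\beta_{\bar\lambda_k,k}$. Subtract $\delta f_\varnothing$ from the variations of the three graphs for unit $k$. Up to known terms, the results are

$$\tfrac14(\delta a_k+\alpha u),\qquad \tfrac14(\delta a_k+\alpha\bar u),\qquad \tfrac12\delta a_k+\tfrac{3\alpha}{16}(u+\bar u).$$

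This system is nonsingular. Finally, $\delta f_\varnothing$ determines $\delta c$. The full system is square, and we used a bounded number of substitution rounds. Its inverse therefore has norm at most $\mathrm{poly}$.

It follows that, for each complex $b$ near $b^*$, the switch equations have a unique nearby solution. With $\omega_k=-b_k$, direct substitution shows that it is

$$\beta_{\lambda_k}=\beta_{\bar\lambda_k}=\omega_ke_k,\qquad a_k=\frac{\log2}{\sigma(\omega_k)-1/2},\qquad c=-\sum_ka_k\sigma(-\omega_k). \tag{5}$$

### B.3 The Chain Equations

Assume (5). Put $u_1=\beta_1$, $u_j=\beta_j-\omega_0e_0$ for $2\le j\le J$, and $u_{J+1}=0$. Then $X_j$ contributes $\omega_0e_0+u_j$ to the unit inputs. Define

$$\begin{aligned}
\Phi(u)&=a_0[\sigma(\omega_0+u_0)-\sigma(\omega_0)]+\sum_{k\ge1}a_k[\sigma(-\omega_k+u_k)-\sigma(-\omega_k)],\\
Q_k(h)&=a_k[\sigma(\omega_k+h)-\sigma(-\omega_k+h)]-2\log2,\\
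L_k(h)&=a_k[\sigma(h)-\sigma(-\omega_k+h)]-\log2,
\end{aligned}$$

where in the first line $u_k$ denotes an entry of the argument $u$. The residuals of (I), (II), and (III) are exactly

$$\Phi(u_j),\qquad \Phi(u_j)+Q_k(u_{j,k})+L_l(u_{j,l}),\qquad \Phi(u_j+u_{j+1})+L_k(u_{j,k}+u_{j+1,k}). \tag{6}$$

Moreover,

$$Q_k(h)=a_k\sigma''(\omega_k)h^2+O(h^3),\qquad L_k(h)=a_k[\sigma'(0)-\sigma'(\omega_k)]h+O(h^2).$$

Both leading coefficients are bounded away from zero.

*Condition 1.* The variations of $a$, $b$, $c$, and the switch columns are already determined, so their contributions are known terms. In the linearization of (6), the differences between (II) and (I) determine every entry of $\delta u_j$ on its route except the first. For $j=1$, the first entry is $\delta p$. For $j>1$, take (III) for $j-1$ and subtract (I) for $j-1$ and for $j$. This gives the sum of the first route entry of $\delta u_j$ and the last route entry of $\delta u_{j-1}$. The latter is already known, because $K\ge3$. Finally, (I) determines $\delta u_{j,0}$. Again the system is square and the number of rounds is bounded.

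*Condition 2.* Suppose that all residuals except $r_{x^\circ}$ vanish at a complex point near $z^*$. Then (5) holds. Equations (I) and (II) give

$$|u_{j,l}|\asymp|u_{j,k}|^2$$

along each route, with absolute constants. Together with $\Phi(u_j)=0$, this shows that $\|u_j\|$ is at most a constant times the modulus of its first route entry.

Since $\Phi$ is a sum of functions of one coordinate each,

$$\Phi(u+u')-\Phi(u)-\Phi(u')=O(\|u\|\|u'\|).$$

For $j<J$, equation (III) therefore gives $|u_{j,k}+u_{j+1,k}|=O(\|u_j\|\,|u_{j+1,k}|)$. Hence $|u_{j+1,k}|\asymp|u_{j,k}|$. Finally, $|r_{x^\circ}|\asymp|u_{J,k}|$ at the end of the last route.

Thus $r_{x^\circ}$ is obtained from $p$ by $(K-2)J$ squarings, each accurate up to an absolute factor $C_0\ge1$. Induction gives $(|p|/C_0)^m\le|r_{x^\circ}|\le(C_0|p|)^m$.

*Condition 3.* At $z^*$, all entries of $\nabla\Phi(0)$ are equal, $Q_k'(0)=0$, and no $L$ term in (6) involves $u_{1,0}$ or $u_{1,1}$. Hence every residual has zero derivative along $v$. If all residuals vanish, then $p=0$ by condition 2, and so $\beta_1=0$. ∎

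## C Proof of Theorem 2.2

The run is unchanged if we replace $\ell$ by the mean loss and $\gamma_0$ by $\Gamma$. We do so throughout this proof.

### C.1 Dataset

Let $J=s-2$. The labels are $+$, $-$, and $1,\dots,J$. Let $\iota_j$ be $+$ for odd $j$ and $-$ for even $j$.

Each graph contains exactly one of $+$ and $-$. A *packet* consists of three copies of a graph. Two copies are positive if the graph contains $+$, and one is positive if it contains $-$. For an integer $N$ chosen below, take:

| Graph | Number of packets |
|---|---|
| $\{1,+\}$ | $N+1$ |
| $[j]\cup\{\iota_j\}$ for $2\le j\le J$ | $2N$ |
| $x^\circ=[J]\cup\{\iota_{J+1}\}$ | $N$ |
| $\{j+1,\iota_j\}$ for $1\le j<J$ | $N$ |

These are at most $3JN$ packets. Add packets of $\{+\}$ and $\{-\}$ until each sign has $\Lambda=4JN$ packets. Then $n=6\Lambda$, and each distinct graph has weight at least $1/(8J)$ in the mean loss. Consequently, the constants of Appendix A do not depend on $N$.

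Choose $\eta>0$ and $\alpha$ such that

$$\alpha=\frac{\log2}{\sigma(2\eta)-1/2},\qquad \Gamma\alpha\sigma'(\eta)=12\eta. \tag{7}$$

A solution exists because $\alpha\sigma'(\eta)$ tends to infinity as $\eta\to0$ and to zero as $\eta\to\infty$. Define $z^*$ by

$$b=(\eta,-\eta),\quad a=(\alpha,\alpha),\quad c=-\alpha,\quad \beta_\pm=\pm\eta(1,1),\quad \beta_j=0.$$

The logits are $\pm\log2$, so $z^*$ is calibrated.

### C.2 The Chain Equations

Put $S_j=\beta_1+\dots+\beta_j$. Let $\Phi_\pm(u)$ be the change in $f_{\{\pm\}}$ when $u$ is added to the unit inputs. After subtracting the appropriate $r_{\{\pm\}}$, the remaining residuals are

$$\Phi_{\iota_j}(S_j)\ \ (j\le J),\qquad \Phi_{\iota_j}(S_{j+1}-S_j)\ \ (j<J),\qquad \Phi_{\iota_{J+1}}(S_J).$$

At $z^*$, the vectors

$$\nabla\Phi_+(0)=\alpha(\sigma'(2\eta),\tfrac14),\qquad \nabla\Phi_-(0)=\alpha(\tfrac14,\sigma'(2\eta))$$

are linearly independent. The vector $\zeta=(\frac14,-\sigma'(2\eta))$ is tangent to the curve $\Phi_+=0$, and

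$$\zeta^\top\nabla^2\Phi_+(0)\,\zeta=\alpha\sigma''(2\eta)/16\ne0.$$

The analogous statement holds for $\Phi_-$. These properties persist uniformly at complex points near $z^*$.

Let $p=\zeta^\top\beta_1$. Let $w$ consist of the deviations of $b$, $\theta$, and the second entries of $\beta_\pm$ from $z^*$. Let $v$ be the normalization of the vector with $\zeta$ in column $1$ and $-\zeta$ in column $2$.

*Condition 1.* To first order, $w$ and $r_{\{\pm\}}$ determine $\beta_\pm$. Next, $p$ and $\Phi_+(S_1)$ determine $S_1$. Each $S_{j+1}$ is determined directly by $\Phi_{\iota_j}(S_j)+\Phi_{\iota_j}(S_{j+1}-S_j)$ and $\Phi_{\iota_{j+1}}(S_{j+1})$. The system is square, and its inverse has norm at most $\mathrm{poly}$.

*Condition 2.* Suppose that all residuals except the last vanish. Since $\Phi_{\iota_j}(S_j)=0$,

$$\Phi_{\iota_j}(-S_j)=S_j^\top\nabla^2\Phi_{\iota_j}(0)S_j+O(\|S_j\|^4).$$

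This has modulus $\asymp\|S_j\|^2$, because $S_j$ is nearly tangent to its curve. The point $S_{j+1}$ lies on the other curve, so transversality gives

$$|\Phi_{\iota_j}(S_{j+1}-S_j)-\Phi_{\iota_j}(-S_j)|\asymp\|S_{j+1}\|.$$

The first term is zero, and thus $\|S_{j+1}\|\asymp\|S_j\|^2$. Also $\|S_1\|\asymp|p|$ and $|r_{x^\circ}|\asymp\|S_J\|$. The order is therefore $m=2^{J-1}$, and $M=2^{s-2}$.

*Condition 3.* Only $\{1,+\}$ and $\{2,+\}$ contain exactly one of the labels $1$ and $2$, and $\zeta$ is orthogonal to $\nabla\Phi_+(0)$. If all residuals vanish, then every $S_j$ is zero, so $\beta_1=\beta_2=0$.

### C.3 The First Iteration

Start at $B=0$ with the values of $b$ and $\theta$ in $z^*$, so that all logits are zero. For a label $j$, let $\Delta_j$ be the number of $+$ packets containing it minus the number of $-$ packets containing it. The alternating sums in the table give

$$\Delta_\pm=\pm\Lambda,\qquad \Delta_1=1,\qquad \Delta_j=0\quad(j\ge2).$$

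The gradient in column $j$ is $-\Delta_j\alpha\sigma'(\eta)(1,1)/(2n)$. By (7), the first trial point has $\beta_j=(\eta\Delta_j/\Lambda)(1,1)$. With $\varepsilon=1/\Lambda$, this point differs from $z^*$ only in that $\beta_1=\varepsilon\eta(1,1)$.

Up to errors $\mathrm{poly}\,\varepsilon$, the mean loss falls by $\frac13\log\frac{32}{27}>0.056$, whereas the test requires a decrease of

$$\frac{2\kappa_B\eta^2}{\Gamma}=\frac{\kappa_B\log2}{6}\cdot\frac{\eta}{(1+\cosh\eta)\tanh\eta}\le\frac{\kappa_B\log2}{6}<0.047.$$

Here we used $(1+\cosh\eta)\tanh\eta\ge\sinh\eta\ge\eta$. Thus the trial is accepted for small $\varepsilon$.

Now perturb the initial $(b,\theta)$ by at most $\varepsilon^2$. The trial point changes by at most $\mathrm{poly}\,\varepsilon^2$ and is still accepted. The subsequent steps in $b$ and $\theta$ move by at most $\mathrm{poly}\,\varepsilon$ and leave $B$ unchanged. Since $\zeta^\top(1,1)>0$, there is $c_1>0$, depending only on $\Gamma$, such that

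$$\|z^1-z^*\|\le\mathrm{poly}\,\varepsilon,\qquad \langle v,z^1-z^*\rangle\ge c_1\varepsilon-\mathrm{poly}\,\varepsilon^2.$$

For a sufficiently large $N\le\mathrm{poly}$, the point $z^1$ satisfies (2). Lemma A.4 completes the proof. ∎

## D Proof of Theorem 2.3

### D.1 Reduction to a Fixed Support

Let $\tilde\ell$ equal $\ell$ on feasible points and $+\infty$ elsewhere. We use the following result from the proofs of Theorems 2.2 and 2.3 of Kojima et al. (2025). A bounded run converges to a point $z^\infty$. If $R>2$ and

$$\mathrm{dist}(0,\partial\tilde\ell(z))\ge c_0\big(\tilde\ell(z)-\tilde\ell(z^\infty)\big)^{1-1/R}$$

holds for some $c_0>0$ at all nearby feasible points of larger loss, then the rate is $O(t^{-1/(R-2)})$. Their smoothness assumption is needed only on a bounded set containing the trial points, where it holds automatically.

Let $z$ be such a point, with support $S$. Then $S$ contains the support of $z^\infty$. The columns in $S$, together with $b$ and $\theta$, can vary freely at all feasible points close to $z$. Every limiting subgradient at $z$ therefore agrees with $\nabla\ell(z)$ in these coordinates. As there are finitely many supports, it suffices to prove the gradient inequality with $S$ fixed. This leaves $D\le K(s+2)+1$ variables.

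Replace each $b_k$ and $\beta_{H,k}$ by its exponential. This local diffeomorphism preserves the exponent. On graph $i$, unit $k$ now outputs $U_{ik}/(1+U_{ik})$, where $U_{ik}$ is a monomial of degree at most $s+1$. Put

$$W=\prod_{i,k}(1+U_{ik}),\qquad f_i=f(G_i),\qquad g=\ell-\ell(z^\infty).$$

Both $W$ and $Wf_i$ are polynomials of degree at most $nK(s+1)+1$.

### D.2 Calibrated Limits

D'Acunto and Kurdyka (2005) prove the following. If a real polynomial $\Pi$ of degree $d\ge2$ in $D$ variables vanishes together with its gradient at a point, then locally $\|\nabla\Pi\|\ge c_0|\Pi|^{1-1/R}$, where $R=d(3d-3)^{D-1}$ and $c_0>0$.

Let $r_i=f_i-f_i(z^\infty)$ and $Q=\frac12\sum_i\sigma'(f_i(z^\infty))r_i^2$. Calibration cancels the terms of $g$ that are linear in the $r_i$. Hence

$$g=Q+O(Q^{3/2}),\qquad \nabla g=\nabla Q+O(Q),\qquad \nabla(W^2Q)=W^2\nabla Q+O(Q).$$

If $Q$ is identically zero, there is nothing to prove. Otherwise, apply the cited theorem to $W^2Q$, whose degree is at most $d=2nK(s+1)+2$. The errors $O(Q)$ are negligible compared with $Q^{1-1/R}$, so $g$ satisfies the inequality with the same exponent. Finally, $d(3d-3)^{D-1}\le(18nKs)^D$.

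### D.3 Arbitrary Limits

A *Pfaffian chain* is a sequence of real analytic functions in which each partial derivative of a member is a polynomial in the variables, that member, and its predecessors. We use Khovanskii's theorem in the following form (see Gabrielov and Vorobjov, 2004, §3). On an open ball in $\mathbb R^{D'}$, consider equations that are polynomial in the variables and a chain of length $r$. If all degrees, including those defining the chain, are at most $\delta$, then the common zero set has at most $2^{r^2}(2D'\delta)^{O(D'+r)}$ connected components.

Put $E=\sum_j(\partial_jg)^2$. Choose a small complex ball $\Omega$ around the limit, with $g$ holomorphic on a neighborhood of its closure. Inside it, choose a closed real cube centered at the limit on which Łojasiewicz's inequality $E\ge c_0|g|^{2\vartheta}$ holds for some $\vartheta<1$. We may assume that $g$ takes positive values arbitrarily close to the limit.

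The points of the cube that minimize $E$ on a positive level set of $g$ form a subanalytic set. Curve selection gives an analytic arc $u(\zeta)$ that lies in this set for small $\zeta>0$ and has $g(u(0))=0$. After reparametrization,

$$g(u(\zeta))=\zeta^d,\qquad E(u(\zeta))=c_1\zeta^e(1+O(\zeta)),$$

where $c_1>0$ and $d,e$ are integers with $0\le e<2d$. We bound the reduced denominator $d'=d/\gcd(d,e)$.

For small $\zeta>0$, the arc lies in the relative interior of one face of the cube, possibly the cube itself. Let $\Omega'$ be the intersection of $\Omega$ with the complex affine span of that face. By minimality, the restrictions of $\mathrm dE$ and $\mathrm dg$ to the face are linearly dependent along the arc. This remains true for small complex $\zeta$ by analyticity.

The restriction of $g$ to $\Omega'$ has finitely many critical values. Hence, for small $\varepsilon>0$, its level set at $\varepsilon$ is a complex manifold. The critical set of $E$ on this manifold is

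$$Z_\varepsilon=\{u\in\Omega':g(u)=\varepsilon,\ (\mathrm dE\wedge\mathrm dg)|_{\Omega'}=0\},$$

and $E$ is constant on each of its connected components. The points $u(\zeta)$ with $\zeta^d=\varepsilon$ lie in $Z_\varepsilon$. For small $\varepsilon$, they give at least $d'$ distinct values of $E$. Thus $Z_\varepsilon$ has at least $d'$ components.

In the real and imaginary parts of the variables, consider the sequence that starts with $|W|^{-2}$ and continues, for each $i$, with

$$e^{\mathrm{Re}f_i},\quad T_i=\tan(\mathrm{Im}f_i/2),\quad (1+T_i^2)^{-1},\quad |1+e^{f_i}|^{-2},\quad \mathrm{Re}\log(1+e^{f_i}),\quad \mathrm{Im}\log(1+e^{f_i}).$$

The real and imaginary parts of $f_i$ are polynomials in the variables and $|W|^{-2}$. Those of $e^{f_i}$ are polynomials in the first three displayed functions. For small $\Omega$, the sequence is therefore a Pfaffian chain of length $6n+1$. The equations of $Z_\varepsilon$ are polynomial in the variables and this chain, and all degrees are $(2nKs)^{O(1)}$. Khovanskii's theorem gives

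$$d'\le N:=2^{O(n^2)}(2nKs)^{O(n+Ks)}\le2^{O(n^2)}(nKs)^{O(Ks)}.$$

Since $e/d<2$ has denominator $d'$, it is at most $2-1/N$. The arc minimizes $E$ on every small positive level, so $\|\nabla g\|\ge c_2g^{1-1/(2N)}$ on these levels for some $c_2>0$. We may take $R=\max(2N,3)$. ∎

## E Proof of Theorem 2.4

On the subspace $\beta_\star=0$, the loss is that of Theorem 2.1. We first study the run restricted to this subspace, using the notation of Appendix A. Choose a starting point with

$$\|\xi_0\|\le\varepsilon_0,\qquad P_0\ge\varepsilon_0/2,\qquad d_0\le\varepsilon_0/(24A^2).$$

These conditions hold on a ball of radius $1/\mathrm{poly}$, independently of $\gamma_0$.

We have $\sqrt{F_0}\le d_0+P_0^2\le P_0/(6A^2)$. By Lemma A.3(a), $P_t\ge P_0/2\ge\varepsilon_0/4$ up to time $T$. Since $P_t\to0$, the time $T$ is finite. Moreover, $7A^5M^28^M\le(8/\varepsilon_0)^{M-2}$ for $M\ge4$. Hence (4) gives

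$$|P_t|\ge\varepsilon_0/16\qquad\text{for all }t\le2^M. \tag{8}$$

We also have $d_t\le|P_t|$ at all times. Before $T$ this follows from $d_t\le\sqrt{F_0}$, and afterwards from Lemma A.3(b).

Now allow column $\star$. Its gradient $h$ has entries

$$h_k=\sum_{i:y_i=1}(\sigma(f(G_i))-1)\,a_k\,\sigma'\Big(b_k+\sum_H\beta_{H,k}\psi_H(G_i)\Big).$$

All terms are negative near $z^*$, and $1/\mathrm{poly}\le\|h\|\le\mathrm{poly}$ there. Every column other than $1$ and $\star$ has norm greater than one. For sufficiently small $\gamma_0\le1/\mathrm{poly}$, thresholding therefore chooses between columns $1$ and $\star$. Every first trial that leaves $\star$ out is accepted, since $\gamma_0\le1/L$.

Let $t_1$ be the first time at which the first trial keeps $\star$. Up to this time, the actual and restricted runs agree. In the restricted run, $\beta_1$ and its gradient tend to zero, while $\gamma_0\|h\|$ stays bounded away from zero. Thus $t_1$ is finite.

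At time $t_1$, the comparison of the two columns gives $\|\beta_1\|\le\mathrm{poly}\,\gamma_0$. Since $p=\beta_{1,1}$, Lemma A.1 gives $|P_{t_1}|\le\mathrm{poly}\,\gamma_0$. For a sufficiently small threshold $\gamma_1\ge1/\mathrm{poly}$, inequality (8) implies $t_1>2^M$.

Finally, $d_{t_1}\le|P_{t_1}|$ shows that $F_{t_1}\le\mathrm{poly}\,\gamma_0^2$ and that the gradient outside column $\star$ has norm at most $\mathrm{poly}\,\gamma_0$. The trial displacement also has norm at most $\mathrm{poly}\,\gamma_0$. By smoothness, the trial lowers the loss by at least

$$\gamma_0\|h\|^2-\mathrm{poly}\,\gamma_0^2.$$

After decreasing $\gamma_1$ by a polynomial factor, this passes the test and brings the loss below $\ell(z^*)$. That value is the minimum over all models with $\beta_\star=0$. Since the loss never increases, $\star$ remains selected in every later iteration. ∎
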